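\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Optimal recovery of the distribution of diffusion exponents in a heterogeneous fluid from Gaussian particle paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous fluid, each tracer particle has its own diffusion exponent $\alpha\in(0,2)$. We determine how accurately the distribution of $\alpha$ can be recovered, in Wasserstein distance, from $\nu$ independent paths of length $N$. Each path has Gaussian stationary increments, with its own unknown diffusivity, linear drift and high frequency behavior. Its spectral density is a power law up to a relative error of order $|x|^\delta$. The distribution of $\alpha$ has smoothness $s\ge0$, where $s=0$ means no assumption. For $\nu$ at most polynomial in $N$, the minimax risk is
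\[
\nu^{-1/2}+(\nu N)^{-1/(2+\frac1\delta+\frac1{1+s})}
+\big\{N(\log N)^{1+1/\delta}\big\}^{-\frac{\delta(1+s)}{2\delta+1}}+N^{-\delta}
\]
up to a factor $N^{\eta}$, with $\eta>0$ arbitrary, and up to constants if $s<\min\{\delta,2\}$. The formula identifies when accuracy is governed by the number of paths, by the total number of frames, or by the path length. The estimator continues a generating function analytically from high to low frequencies. For $s>0$ and sufficiently many paths, it beats by a power of $N$ every method based on one band of smoothly tapered Fourier coefficients.
\end{abstract}

\section{Introduction}

This paper is about measuring fluid heterogeneity once it has been detected. For a broad class of fractional Gaussian particle motions, we find the optimal rate at which single particle tracking data reveal the distribution of the diffusion exponent across a fluid sample, and we construct an estimator that attains it.

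The diffusion exponent $\alpha$ of a tracer with position $X$ is defined through the growth of its mean squared displacement, $\bbE X^2(t)\sim\sigma^2t^\alpha$ for large $t$, after removing any drift. In materials such as mucus and biofilms, it varies from one tracer to the next. Zhang, Crizer, Schoenfisch, Hill and Didier \cite{ZCSHD} built tests for such variation from the limit theory of the time-averaged mean squared displacement (TAMSD) \cite{DZ}, for $0<\alpha<3/2$. Homogeneity was rejected in nine of their ten treated biofilm samples. Those nine could not be compared further, because the two-sample test in \cite{ZCSHD} presupposes homogeneous fluids. The same paper asks whether it is better to record more paths or longer ones, and calls for methods that cover $0<\alpha<2$ and tolerate trends and noise.

The natural description of a heterogeneous sample is the distribution $G$ of its exponents. Models with a random exponent are studied in \cite{BBTWC}. Lanoisel\'ee, Pagnini and Wy{\l}oma\'nska \cite{LPW} point out that finite path length blurs $G$, and they fit discrete and parametric distributions through an approximation to the law of the TAMSD estimators. To our knowledge, the best achievable accuracy has not been determined.

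Two lines of statistical work are relevant. First, suppose the spectral density of a path is a power law up to a relative error $O(|x|^\delta)$. Giraitis, Robinson and Samarov \cite{GRS} showed that the optimal rate for the exponent of that path is $N^{-\delta/(2\delta+1)}$. Second, a population of parameters can be learned more accurately than any of its members. For $\nu$ coins tossed $N$ times each, the Wasserstein error drops from $N^{-1/2}$ to $(N\log\nu)^{-1/2}$ over a range of $\nu$ \cite{TKV,VKVK}. See \cite{LK} for smooth populations, and \cite{DM,DuM,JW} for deconvolution and noisy draws. In the binomial and deconvolution problems the measurements are unbiased, or their law given the parameter is known. Here every particle carries its own unknown bias, which can depend on its exponent in an arbitrary way and does not average out.

The obvious strategy is to choose a time scale long enough to make the bias small, and then to deconvolve the noise. We show that this is not optimal. The biases can be removed at the level of the population, by using all scales of each path jointly. We assume independent Gaussian paths and $\nu$ at most polynomial in $N$, and we let $s\ge0$ denote the smoothness of $G$. The results are as follows.
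\begin{itemize}
\item[$(i)$] The minimax Wasserstein risk is the sum of the four terms in the abstract, up to an arbitrarily small power of $N$. It is determined up to constants when $s<\min\{\delta,2\}$, and in particular when nothing is assumed about $G$ (Theorems \ref{t:upper} and \ref{t:lower}).
\item[$(ii)$] For large enough $\nu$, methods that use one band of smoothly tapered Fourier coefficients lose a power of $N$ if $s>0$, and a power of $\log N$ if $s=0$ (Proposition \ref{p:band}).
\item[$(iii)$] The rate settles the choice between more and longer paths for the purpose of recovering $G$. For $s<\min\{\delta,2\}$ it is also the detection boundary for comparing two heterogeneous fluids (Corollaries \ref{c:design} and \ref{c:inter}).
\end{itemize}
For example, take $\delta=1$ and $s=2$. One exponent can be estimated at rate $N^{-1/3}$. Up to logarithms, a single band cannot recover $G$ faster than $N^{-3/5}$. With $\nu\ge N^{7/3}$ paths, our estimator recovers it at rate $N^{-1+\eta}$.

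Section \ref{s:model} sets up the model, and Section \ref{s:est} constructs the estimator. Lower bounds and their consequences for experiments are in Section \ref{s:limit}. Section \ref{s:concl} lists what remains open. The proofs are in Appendices \ref{a:lem}--\ref{a:low}.

\section{Background}\label{s:model}

Fix $\delta>0$ and $L>0$. A path is observed through its increments $U(t)=X(t+1)-X(t)$, $t=0,\dots,N-1$. We assume that $U$ is stationary and Gaussian with an arbitrary mean, that $\Cov(U(t),U(t'))=\frac1{2\pi}\int_{-\pi}^\pi e^{i(t-t')x}f(x)\,dx$, and that
\begin{equation}\label{e:model}
f(x)=\lambda|x|^{1-\alpha}S(x),\qquad |S(x)-1|\le L|x/\pi|^\delta,\qquad \lambda>0,\quad 0<\alpha<2.
\end{equation}
The high frequency function $S$ is even and nonnegative. It need not be continuous away from zero. The \emph{type} of the particle consists of $\alpha$, the mean and the first $N$ autocovariances.

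\begin{example}
As in \cite{DZ,ZCSHD}, let a continuous time Gaussian motion have velocity spectral density $\lambda|x|^{1-\alpha}S_0(x)$, where $S_0$ is bounded and $S_0(x)=1+O(|x|^{\delta_0})$ near zero. Add a linear drift and independent, stationary Gaussian localization noise with bounded spectral density $f_{\rm loc}$. Then
\[
f(x)=4\sin^2(x/2)\Big\{\lambda\sum_{j\in\mathbb Z}|x+2\pi j|^{-1-\alpha}S_0(x+2\pi j)+f_{\rm loc}(x)\Big\}.
\]
Hence \eqref{e:model} holds with $\delta=\min\{\delta_0,1+\alpha,2\}$ and some $L$. In particular, noisy fractional Brownian motion with drift satisfies \eqref{e:model} with $\delta=1$, whatever its exponent.
\end{example}

A \emph{fluid} is a probability distribution on types. An experiment draws $\nu$ independent types from it and records one independent path of each. We write $G$ for the law of $\alpha$. Nothing is assumed about how the drift, $\lambda$ and $S$ vary with $\alpha$.

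Let $\mathcal D_0$ be the set of all distributions on $[0,2]$. For $s>0$, let $\mathcal D_s$ consist of those whose density, extended by zero, has H\"older $C^s(\bbR)$ norm at most $L_1$. For integer $s$, this norm controls the Lipschitz constant of the derivative of order $s-1$. To avoid degenerate classes, we fix a $C^\infty$ density $p_0$ that has compact support in $(0,2)$ and is a positive constant on some interval $\mathcal I$, and we take $L_1>\|p_0\|_{C^s}$.

Errors are measured in the Wasserstein distance
\[
W(G,G')=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(G-G')=\int|G(-\infty,a]-G'(-\infty,a]|\,da .
\]
The minimax risk is $\cR=\inf_{\widehat G}\sup\bbE\,W(\widehat G,G)$, where the supremum is over all fluids with $G\in\mathcal D_s$. Put
\begin{equation}\label{e:rho}
\rho=\frac1{\log N}\Big(\frac{\log N}{N}\Big)^{\delta/(2\delta+1)},\qquad D=2+\frac1\delta+\frac1{1+s}.
\end{equation}
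Table \ref{tab} defines the four terms that make up the risk.

\begin{table}[ht]
\centering
\begin{tabular}{ll}\toprule
term & source of error\\\midrule
$r_1=\nu^{-1/2}$ & finitely many particles are sampled\\
$r_2=(\nu N)^{-1/D}$ & the bias must be learned as a function of the exponent\\
$r_3=\rho^{1+s}$ & features of $G$ narrower than $\rho$ are not resolved\\
$r_4=N^{-\delta}$ & time scales longer than $N$ are not observed\\\bottomrule
\end{tabular}
\caption{The components of the minimax risk.}\label{tab}
\end{table}

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $\nu$ or the fluid. All statements are for $N$ larger than such a constant.

\section{Multiscale estimation}\label{s:est}

The construction has three components. It depends on a small $\eta>0$, a large integer $q$ and a small $c_*>0$, chosen in this order. We set $\vartheta=\eta/(12+4/\delta+4\delta)$. There are also a thinning factor $\kappa\in\{1,N^\vartheta\}$ and a target accuracy $\varepsilon\in[N^{\eta-\delta},\rho]$.

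\medskip\noindent\textbf{(a) One estimate per frequency band.}
Let $h(t)$ be proportional to $\sin^{2q}(\pi t/N)$, with $\sum_{t=0}^{N-1}h^2(t)=1$. For $k\ge1$ such that $x_k:=2\pi(2q+1)k/N\le\pi/2$, define
\begin{equation}\label{e:Y}
\psi_k(t)=\sqrt2\,h(t)\cos(x_kt),\qquad Y_k=\sum_{t=0}^{N-1}\psi_k(t)U(t).
\end{equation}
The unit vectors $\psi_k$ have disjoint discrete Fourier supports, none containing zero. They are therefore orthonormal, and $Y_k$ is unaffected by the drift. Let
\begin{equation}\label{e:par}
K=c_*\log N,\qquad m_j=2^{-j}N\Big(\frac KN\Big)^{\frac1{2\delta+1}},\qquad b_j=\Big(\frac{m_j}N\Big)^\delta,\qquad T=\Big\lfloor\frac K{\kappa b_0}\Big\rfloor .
\end{equation}
Then $m_0b_0^2=K$ and $T\asymp1/(\kappa\rho)$. Let $J$ be the first index with $b_J\le\varepsilon$. For $0\le j\le J$, the band $I_j$ consists of the multiples of $\kappa_j=\lceil\kappa2^{\vartheta j}\rceil$ in $[m_j,3m_j/2]$.

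Let $Z$ be standard normal and $\ell_k=\log(Y_k^2/k)-\bbE\log Z^2$. Over $k\in I_j$, regress $\ell_k$ by least squares on $1,-\log k,k^{-1},\dots,k^{1-q}$. Denote the coefficient of $-\log k$ by
\[
A_j=\sum_{k\in I_j}a_k\ell_k .
\]
This is a log-periodogram estimator \cite{GPH}, with tapering and skipped frequencies as in \cite{Vel}, and with extra regressors in the spirit of \cite{AG}. Its bias is $O(b_j)$. The last estimator $A_J$ has the bias we want, but it is too noisy to be deconvolved at resolution $\rho$.

\medskip\noindent\textbf{(b) Continuation across bands.}
Join the estimators by the polynomial
\[
A(y)=A_0+\sum_{j=1}^Jy^j(A_j-A_{j-1})=\sum_{j=0}^J\pi_j(y)A_j ,
\]
where $\pi_j(y)=y^j-y^{j+1}$ for $j<J$ and $\pi_J(y)=y^J$. Thus $A(0)=A_0$ and $A(1)=A_J$. The noise in $A(y)$ is comparable to that in $A_0$ on the disc $|y|\le R_1$, and its mean stays within $O(b_0)$ of $\alpha$ on the disc $|y|\le R_2$, where
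\[
R_1=2^{-1/2-\vartheta}<1<R_2=2^{\delta-\vartheta}.
\]
We deconvolve on the small disc and then reach $y=1$ by summing a Taylor series.

The function $M(w)=\bbE\exp\{w(\log Z^2-\bbE\log Z^2)\}$ is $\Gamma(1/2+w)/\Gamma(1/2)$ times an exponential. So it is holomorphic and has no zeros for $\mathrm{Re}\,w>-1/2$. Define
\begin{equation}\label{e:phi}
\Phi(y,z)=\frac{e^{zA(y)}}{\prod_{j=0}^J\prod_{k\in I_j}M(z\pi_j(y)a_k)},\qquad
\varphi(z)=\sum_{p=0}^n\frac1{p!}\,\partial_y^p\Phi(0,z),
\end{equation}
where $n$ is the least integer with $R_2^n\ge N^\vartheta2^{\delta J}$. The statistic $\varphi(i\omega)$ is computed from one path and serves as a substitute for $e^{i\omega\alpha}$. Telescoping over levels is familiar from multilevel Monte Carlo \cite{Giles}, and discarding high order products of the noisiest terms has a precedent in \cite{RLTV}.

Let $\mathcal T(T)$ be the set of real trigonometric polynomials $g(a)=\sum_{|\omega|\le T}\widehat g(\omega)e^{i\omega a}$ with $\|g'\|_\infty\le1$.

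\begin{proposition}\label{p:key}
Let $\eta$ be small, $q$ large enough and $c_*$ small enough. For every type satisfying \eqref{e:model}, every $g\in\mathcal T(T)$ and every integer $|\omega|\le T$,
\begin{align}
\Big|\sum_{|\omega'|\le T}\widehat g(\omega')\,\bbE\varphi(i\omega')-g(\alpha)\Big|&\le C\big(\varepsilon+N^\eta\rho^3\kappa^{-q}\big),\label{e:bias}\\
\bbE|\varphi(i\omega)|^2&\le C\Big(1+\frac{N^\eta\omega^2}{N\varepsilon^{1/\delta}}\Big).\label{e:var}
\end{align}
\end{proposition}

The point of \eqref{e:var} is that it grows only quadratically in $\omega$. Deconvolving $A_J$ directly would require dividing by a characteristic function that decays exponentially.

\medskip\noindent\textbf{(c) Fitting the population.}
Take
\[
r_\eta=r_1+r_3+N^\eta(r_2+r_4),\qquad\varepsilon=\min\{r_\eta,\rho\},\qquad T'=\min\{T,\lceil\varepsilon^{-1/(1+s)}\rceil\}.
\]
Let $\overline\varphi_\omega$ be the average of $\varphi(i\omega)$ over the $\nu$ paths. The estimator is a measurable minimizer over the compact set $\mathcal D_s$,
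\begin{equation}\label{e:Ghat}
\widehat G\in\mathop{\rm argmin}_{G'\in\mathcal D_s}\ \sup_{g\in\mathcal T(T')}\Big|\sum_\omega\widehat g(\omega)\overline\varphi_\omega-\int g\,dG'\Big| .
\end{equation}

\begin{theorem}\label{t:upper}
Let $\delta>0$, $s\ge0$ and $\eta>0$. The estimator \eqref{e:Ghat} can be tuned, using $\delta,s,L,L_1$ and $\eta$, so that for all $\nu\ge1$ and all fluids with $G\in\mathcal D_s$,
\begin{equation}\label{e:up1}
\bbE\,W(\widehat G,G)\le CN^\eta(r_1+r_2+r_3+r_4).
\end{equation}
If $\delta\le1$ or $s<2$, it can be tuned so that
\begin{equation}\label{e:up2}
\bbE\,W(\widehat G,G)\le C\{r_1+r_3+N^\eta(r_2+r_4)\}.
\end{equation}
\end{theorem}

\section{The limits of measuring heterogeneity}\label{s:limit}

None of the four terms can be avoided by any method.

\begin{theorem}\label{t:lower}
Let $\delta>0$, $s\ge0$, $\gamma>0$ and $1\le\nu\le N^\gamma$. Then
\[
\cR\ge c\,(r_1+r_2+r_3+r_4).
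\]
If in addition $s<\min\{\delta,2\}$, then $\cR\asymp\nu^{-1/2}+\rho^{1+s}$.
\end{theorem}

The least favorable fluids have their exponents in an arbitrarily small neighborhood of the support of $p_0$. So the lower bound also applies to purely subdiffusive samples, provided $p_0$ is chosen with support in $(0,1)$. With no assumption on $G$, the theorem reads
\[
\cR\asymp\nu^{-1/2}+N^{-\frac\delta{2\delta+1}}(\log N)^{-\frac{\delta+1}{2\delta+1}} .
\]

\medskip\noindent\textbf{One scale is not enough.}
The regressions in \cite{ZCSHD} use lags that are fixed multiples of a single time scale. In the frequency domain this corresponds to a band of indices $m\le k\le\Lambda m$ with $\Lambda$ fixed.

\begin{proposition}\label{p:band}
Fix $\Lambda>1$ and $\gamma>0$, let $\nu\le N^\gamma$, and let the taper order $q$ be large enough. Consider a deterministic band $m\le k\le\Lambda m$ on which \eqref{e:Y} is defined. Every estimator that sees each path only through $(Y_k)_{m\le k\le\Lambda m}$ has maximal risk at least
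\[
c\,(N\log N)^{-\delta(1+s)/(2\delta+1+s)},
\]
where $c$ does not depend on $m$.
\end{proposition}

When $\nu=\lfloor N^\gamma\rfloor$ and $\gamma$ is large, this exceeds $\cR$ by a power of $N$ if $s>0$, and by a factor of order $(\log N)^{1/(2\delta+1)}$ if $s=0$.

\medskip\noindent\textbf{More paths or longer paths.}
Theorems \ref{t:upper} and \ref{t:lower} give the exponent of the risk in every case.

\begin{corollary}\label{c:design}
Let $\delta>0$, $s\ge0$ and $\nu=\lfloor N^\gamma\rfloor$ with $\gamma>0$. Then $\cR=N^{-e(\gamma)+o(1)}$, where
\[
e(\gamma)=\min\Big\{\frac\gamma2,\ \frac{1+\gamma}D,\ \frac{\delta(1+s)}{2\delta+1},\ \delta\Big\}.
\]
\end{corollary}

Let $\gamma_*=2\delta(1+s)/(1+\delta+\max\{\delta,s\})$. For $\gamma<\gamma_*$, only the number of paths matters, and the risk has the same exponent as if every $\alpha$ were observed exactly. If $s\le\delta$, only the path length matters for $\gamma>\gamma_*$. If $s>\delta$, there is an intermediate range
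\[
\gamma_*<\gamma<D\delta\min\Big\{\frac{1+s}{2\delta+1},1\Big\}-1
\]
in which only the product $\nu N$ matters, so that more paths and longer paths are interchangeable. For $\delta=1$ and $s=2$ this range is $3/2<\gamma<7/3$. In all cases $\gamma_*$ maximizes $e(\gamma)/(1+\gamma)$. Hence $\nu=N^{\gamma_*}$ gives the best exponent for a fixed total number of frames.

\medskip\noindent\textbf{Comparing two heterogeneous fluids.}
Suppose that $\nu$ paths are recorded from each of two fluids, independently, and that their exponent distributions are $G_{\rm I},G_{\rm II}\in\mathcal D_s$. The hypothesis $H_0:G_{\rm I}=G_{\rm II}$ allows the two samples to differ in drift, diffusivity and noise.

\begin{corollary}\label{c:inter}
Let $s<\min\{\delta,2\}$, $\nu\le N^\gamma$ and $r=\nu^{-1/2}+\rho^{1+s}$. For each $\epsilon>0$ there is a $C$ with the following property. The test that rejects $H_0$ when $W(\widehat G_{\rm I},\widehat G_{\rm II})>Cr$ has size at most $\epsilon$, and power at least $1-\epsilon$ whenever $W(G_{\rm I},G_{\rm II})>2Cr$. For small $c$, no test of $H_0$ against $W(G_{\rm I},G_{\rm II})\ge cr$ has both maximal error probabilities below $1/3$.
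\end{corollary}

\section{Conclusion}\label{s:concl}

For independent Gaussian paths satisfying \eqref{e:model}, at most polynomially many in $N$, we have found the optimal exponent for recovering the distribution of $\alpha$ over the whole range $0<\alpha<2$. When $s<\min\{\delta,2\}$ we have found the exact order of the risk. The compromise between bias and variance that governs the choice of lags for one path is not binding for a population. High frequencies locate each particle's exponent roughly, and low frequencies, pooled over many particles, correct the bias.

Several questions remain. We have not removed the factor $N^\eta$ when $s\ge\min\{\delta,2\}$. The estimator is tuned with knowledge of the class, its constants are not optimized, and we make no claim about its performance at experimental path lengths. Interacting tracers and non-Gaussian motions, such as continuous time random walks, are not covered.

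\appendix
\section{Some lemmas}\label{a:lem}

For $p\in\bbR^N$, write $\widehat p(x)=\sum_tp(t)e^{-itx}$. We use the following classical facts \cite{Zyg}. A trigonometric polynomial $g$ of degree at most $T$ satisfies Bernstein's inequalities
\[
\|g'\|_\infty\le T\|g\|_\infty,\qquad|g(z)|\le e^{T|\mathrm{Im}\,z|}\|g\|_\infty .
\]
It is reproduced by convolution with a de la Vall\'ee Poussin kernel of degree at most $2T$. This kernel is even, has normalized $L^1$ norm at most $3$, and is bounded by $CT(1+T|x|)^{-2}$ on $[-\pi,\pi]$.

The first lemma describes the covariances of the coefficients \eqref{e:Y}. Put
\[
f_k=\lambda x_k^{1-\alpha},\qquad e_k=1/k+(k/N)^\delta,\qquad\Delta_k=N\big||x|-x_k\big| .
\]

\begin{lemma}\label{l:cov}
Let $q\ge2$. Uniformly over $|x|\le\pi$ and over types,
\begin{align}
|\widehat\psi_k(x)|&\le C\sqrt N\min\{1,N|x|\}(1+\Delta_k)^{-2q},\label{e:ker}\\
|\Cov(Y_k,Y_l)-f_k1_{\{k=l\}}|&\le C\sqrt{e_kf_ke_lf_l}\,(1+|k-l|)^{2-2q}.\label{e:cov}
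\end{align}
Moreover, there is a polynomial $P$ of degree less than $q$, not depending on $k$, such that whenever $e_k\le c$,
\begin{equation}\label{e:diag}
\log\Var\,Y_k=\log f_k+P(1/k)+O\big(k^{-q}+(k/N)^\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Extend $\sin^{2q}(\pi v)$ and $v\sin^{2q}(\pi v)$ by zero outside $[0,1]$. Both have a Lipschitz derivative of order $2q-1$. Summing by parts $2q$ times gives
\[
|\widehat h(x)|+N^{-1}|\widehat h'(x)|\le C\sqrt N(1+N|x|)^{-2q},\qquad|x|\le\pi .
\]
Since $\widehat\psi_k(x)=\{\widehat h(x-x_k)+\widehat h(x+x_k)\}/\sqrt2$ and $\widehat\psi_k(0)=0$, we obtain \eqref{e:ker}.

Call $x$ \emph{near} if $\Delta_k\le Nx_k/2$, and \emph{far} otherwise. Checking the two cases shows that
\begin{equation}\label{e:ratio}
\min\{1,N|x|\}\max\{|x|/x_k,\,x_k/|x|\}\le C(1+\Delta_k).
\end{equation}
For near $x$ we have $|f(x)/f_k-1|\le C\{\Delta_k/k+(k/N)^\delta\}$. For far $x$ we use \eqref{e:ratio} together with $|1-\alpha|<1$, $S\le1+L$ and $1\le\Delta_k/k$. In both cases,
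\[
\min\{1,N|x|\}\,|f(x)/f_k-1|\le Ce_k(1+\Delta_k)^2 .
\]
By orthonormality, the left-hand side of \eqref{e:cov} equals $\frac1{2\pi}|\int\widehat\psi_k\overline{\widehat\psi_l}(f-f_k)|$. This is at most
\[
Ce_kf_kN\int(1+\Delta_k)^{2-2q}(1+\Delta_l)^{-2q}dx\le Ce_kf_k(1+|k-l|)^{2-2q}.
\]
Exchanging $k$ and $l$ and taking the geometric mean proves \eqref{e:cov}.

Now consider $\Var\,Y_k/f_k=\frac1\pi\int_0^\pi|\widehat\psi_k|^2f/f_k$. Far $x$ contribute $O(k^{2-4q})$. For near $x$, the terms containing $\widehat h(x+x_k)$ contribute $O(k^{-2q})$, and replacing $S$ by $1$ costs $O((k/N)^\delta)$. What remains is
\[
\frac1{2\pi}\int_{|v|\le x_k/2}|\widehat h(v)|^2(1+v/x_k)^{1-\alpha}dv .
\]
Expand the last factor to order $q-1$, and then extend the integrals to $[-\pi,\pi]$. Each step costs $O(k^{-q})$. The result is $1+\sum_{p=1}^{q-1}c_pk^{-p}$, with bounded $c_p$ that do not depend on $k$. Taking logarithms gives \eqref{e:diag}.
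\end{proof}

The remaining dependence among the $Y_k$ is handled with the following inequality. Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{theorem}[Chen, Dafnis and Paouris \cite{CDP}, Theorem 1(i), all exponents equal to 2]\label{t:CDP}
Let $(Z_k)$ be a finite, jointly Gaussian family of standard normal variables with covariance matrix $\Sigma\preceq2I$. For measurable functions $F_k$,
\[
\bbE\prod_k|F_k(Z_k)|\le\prod_k\|F_k(Z_k)\|_2 .
\]
\end{theorem}

\begin{lemma}\label{l:dec}
Let $(Z_k)$ be as above, with $-\diag(d_k)\preceq\Sigma-I\preceq\diag(d_k)$ and $0<d_k\le1$. Let $u_k$ be even, complex valued functions with $\bbE u_k(Z_k)=0$. If $Q:=\sum_kd_k^2\|u_k(Z_k)\|_2^2\le1$, then
\[
\Big|\bbE\prod_k(1+u_k(Z_k))-1\Big|\le3Q .
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma'=I+\diag(d_k^{-1/2})(\Sigma-I)\diag(d_k^{-1/2})$ has unit diagonal and satisfies $0\preceq\Sigma'\preceq2I$. We may therefore write $Z_k=\sqrt{d_k}Z_k'+\sqrt{1-d_k}Z_k''$, where $Z'\sim\mathcal N(0,\Sigma')$ and $Z''\sim\mathcal N(0,I)$ are independent.

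Let $\widetilde u_k(Z_k')=\bbE[u_k(Z_k)\mid Z']$. This operation multiplies the Hermite coefficient of order $p$ by $d_k^{p/2}$. The coefficients of orders $0$ and $1$ vanish, so $\|\widetilde u_k\|_2\le d_k\|u_k\|_2$. Put $F(z)=\bbE\prod_k(1+zu_k(Z_k))$. Conditioning on $Z'$ and applying Theorem \ref{t:CDP} to $Z'$ gives
\[
|F(z)|\le\prod_k(1+|z|^2\|\widetilde u_k\|_2^2)^{1/2}\le e^{|z|^2Q/2}.
\]
Also $F(0)=1$ and $F'(0)=0$. The maximum principle for $(F(z)-1)/z^2$ on $|z|\le Q^{-1/2}$ yields $|F(1)-1|\le(1+e^{1/2})Q$.
\end{proof}

\section{Bias, variance and risk of the estimator}\label{a:up}

\begin{proof}[Proof of Proposition \ref{p:key}]
The constants in the factors $e^{CK}$ below do not depend on $c_*$. We choose $c_*$ last, so that each such factor is at most $N^\vartheta$.

\smallskip\noindent\emph{Step 1: the bands.}
The definitions give
\begin{equation}\label{e:sizes}
m_J\ge\tfrac12N\varepsilon^{1/\delta}\ge\tfrac12N^{\eta/\delta},\qquad J\le\log_2N,\qquad n\le J+1+\frac{4\vartheta}\delta\log_2N\le4\log_2N .
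\end{equation}
Moreover $|I_j|\asymp m_02^{-(1+\vartheta)j}/\kappa\ge cN^{\eta/(2\delta)}$. Since $m_0b_0^2=K$,
\begin{equation}\label{e:T}
Tb_0\le K,\qquad T^2/|I_j|\le CK2^{(1+\vartheta)j},\qquad T/|I_j|\le Cb_04^j .
\end{equation}

In terms of $v=k/m_j$, the regressors span the same space as $1,\log v,v^{-1},\dots,v^{1-q}$. These functions are linearly independent on $[1,3/2]$, and the design is a regular grid whose mesh tends to zero uniformly in $j$. Hence $|a_k|\le C/|I_j|$ for $k\in I_j$.

Take $q\ge\delta^2/\eta$, so that $m_j^{-q}\le Cb_j$. On the bands, $e_k\to0$ uniformly. We have $\bbE\ell_k=\log(\Var\,Y_k/k)$, and the regression annihilates $P(1/k)$. So \eqref{e:diag} shows that $\alpha_j:=\bbE A_j$ satisfies $|\alpha_j-\alpha|\le Cb_j$. Consequently $\alpha(y):=\bbE A(y)$ satisfies
\begin{equation}\label{e:curve}
|\alpha(y)-\alpha_0|\le C\sum_{j\ge1}R_2^jb_j\le Cb_0\quad(|y|\le R_2),\qquad|\alpha(1)-\alpha|\le C\varepsilon .
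\end{equation}

Let $Z_k=Y_k/\sqrt{\Var\,Y_k}$ for $k\in\bigcup_jI_j$, and let $\Sigma$ be their covariance matrix. An index $k\in I_j$ is at distance at least $\kappa_j$ from all the other indices used, and $e_k\le C2^jb_0$. By \eqref{e:cov} and the arithmetic-geometric mean inequality, $\pm(\Sigma-I)$ is dominated by the diagonal matrix with entries $Ce_k\kappa_j^{3-2q}$. Define
\[
c_1=\frac\delta{6\delta+3},\qquad p_1=\Big\lceil\frac4{c_1}\Big\rceil,\qquad p_2=\frac{p_1+1}{c_1}>2 .
\]
These depend only on $\delta$. Take $q\ge3$ so large that $\vartheta(2q-3)\ge p_2+1$. Then
\begin{equation}\label{e:dk}
\pm(\Sigma-I)\preceq\diag(d_k),\qquad d_k=Cb_0\kappa^{-q}2^{-p_2j}\le1\quad(k\in I_j).
\end{equation}

Write $\zeta_k=\log Z_k^2-\bbE\log Z^2$ and $w_k=z\pi_j(y)a_k$ for $k\in I_j$. Then
\begin{equation}\label{e:fact}
\Phi(y,z)=e^{z\alpha(y)}\prod_k(1+u_k),\qquad u_k=\frac{e^{w_k\zeta_k}}{M(w_k)}-1 .
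\end{equation}
Since $\log M(w)=O(|w|^2)$ on $|w|\le1/4$, we have for $|w_k|\le1/16$ that $\bbE u_k=0$ and
\begin{equation}\label{e:uk}
\|u_k\|_2^2=\frac{M(2\,\mathrm{Re}\,w_k)}{|M(w_k)|^2}-1\le C|w_k|^2,\qquad
\bbE|1+u_k|^4=\frac{M(4\,\mathrm{Re}\,w_k)}{|M(w_k)|^4}\le e^{C|w_k|^2}.
\end{equation}

\smallskip\noindent\emph{Step 2: the variance.}
Let $|y|\le R_1$ and $|z|\le T$ be complex. By \eqref{e:T}, $|w_k|^2\le CK2^{-\vartheta j}/|I_j|$ for $k\in I_j$. Thus $\max_k|w_k|\to0$ and $\sum_k|w_k|^2\le CK$. Apply Theorem \ref{t:CDP} to the functions $|1+u_k|^2$, and use \eqref{e:curve} and \eqref{e:uk}. This gives
\[
\|e^{-z\alpha_0}\Phi(y,z)\|_2\le e^{CK}\le N^\vartheta .
\]
By Cauchy's formula and Fubini's theorem, taking Taylor coefficients in $y$ commutes with expectation. Cauchy's formula also gives
\[
\|e^{-z\alpha_0}\varphi(z)\|_2\le V:=CN^\vartheta R_1^{-n}.
\]
The function $z\mapsto e^{-z\alpha_0}\varphi(z)$ is holomorphic with values in $L^2$, and it equals $1$ at $z=0$. By Schwarz's lemma,
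\[
\|\varphi(i\omega)\|_2\le1+(V+1)|\omega|/T .
\]
Finally, $T^2\ge m_0/\kappa^2$, and so \eqref{e:sizes} gives
\[
\frac{V^2}{T^2}\le\frac{CN^{4\vartheta}2^{(1+2\vartheta)n}}{m_0}\le\frac{CN^{(12+4/\delta)\vartheta}}{m_J}\le\frac{CN^\eta}{N\varepsilon^{1/\delta}} .
\]
This proves \eqref{e:var}.

\smallskip\noindent\emph{Step 3: the effect of dependence.}
Now let $|y|\le1$ and $|z|\le2T$. Call band $j$ \emph{deep} if $j>c_1\log_2N$. In the other bands, \eqref{e:T} gives $|w_k|\le Cb_0N^{2c_1}$. This tends to zero because $b_0=(K/N)^{3c_1}$, so \eqref{e:uk} applies there.

In a deep band, $w_k$ is divisible by $y^j$, and $n/j\le p_1$. For $k$ in such a band, we replace $u_k$ by its Taylor polynomial of degree $p_1$ in $w_k$. This does not change the coefficients of $y^0,\dots,y^n$ in \eqref{e:fact}. The new $u_k$ is a polynomial in $\zeta_k$, hence even in $Z_k$. It has mean zero, because the original has mean zero for all small $w_k$. It satisfies $\|u_k\|_2\le CN^{p_1}$, because $|w_k|\le CN$.

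With these replacements, let $H(y,z)=\bbE\prod_k(1+u_k)$. It is holomorphic near the set $\{|y|\le1,|z|\le2T\}$, and $H(y,0)=1$. By \eqref{e:T} and \eqref{e:dk},
\[
\sum_kd_k^2\|u_k\|_2^2\le Cb_0^2\kappa^{-2q}\Big\{K\sum_{j\ge0}4^{(1-p_2)j}+N\cdot N^{-2(p_1+1)}N^{2p_1}\Big\}\le CKb_0^2\kappa^{-2q}.
\]
Lemma \ref{l:dec} yields $|H(y,z)-1|\le CKb_0^2\kappa^{-2q}$. Expand $H(y,z)-1=\sum_{p\ge1}H_p(y)z^p$, and for $g\in\mathcal T(T)$ put $g_y=\sum_{p\ge1}H_p(y)g^{(p)}$. Cauchy's estimates on $|z|=2T$ and the bound $\|g^{(p)}\|_\infty\le T^{p-1}$ give
\begin{equation}\label{e:gy}
\|g_y\|_\infty\le CKb_0^2\kappa^{-2q}/T\le Cb_0^3\kappa^{-q},\qquad|y|\le1 .
\end{equation}

\smallskip\noindent\emph{Step 4: the bias.}
By \eqref{e:fact}, $\sum_\omega\widehat g(\omega)\bbE\varphi(i\omega)$ is the sum of the Taylor coefficients of orders $0,\dots,n$ of
\[
y\longmapsto\sum_\omega\widehat g(\omega)e^{i\omega\alpha(y)}H(y,i\omega)=g(\alpha(y))+g_y(\alpha(y)).
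\]
For $|y|\le R_2$, Bernstein's inequality for $g'$ and \eqref{e:curve} give $|g(\alpha(y))-g(\alpha_0)|\le Cb_0e^{CK}$. Hence the coefficients of $g(\alpha(y))$ of order greater than $n$ have absolute sum at most
\[
Cb_0N^\vartheta R_2^{-n}\le Cb_J\le C\varepsilon .
\]
The sum of all its coefficients is $g(\alpha(1))=g(\alpha)+O(\varepsilon)$.

By \eqref{e:gy}, the second function is bounded by $Ce^{CK}b_0^3\kappa^{-q}$ on $|y|\le1$, and so is each of its coefficients. Since $b_0\le C\rho\log N$, the first $n+1$ of them contribute at most $CN^\eta\rho^3\kappa^{-q}$. This proves \eqref{e:bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
It is enough to treat small $\eta$, in which case $N^{\eta-\delta}\le\varepsilon\le\rho$. Extend a 1-Lipschitz function $g$ on $[0,2]$ to a $2\pi$-periodic 1-Lipschitz function. Let $\mathsf V$ be the de la Vall\'ee Poussin operator that reproduces degree $\lfloor T'/2\rfloor$. Then $\frac13\mathsf Vg\in\mathcal T(T')$, and
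\[
\Big|\int(g-\mathsf Vg)\,dG'\Big|\le C(T')^{-1-s},\qquad G'\in\mathcal D_s .
\]
For $s=0$ this is Jackson's theorem applied to $g$. For $s>0$, let $p$ be the density of $G'$ and let $P$ be a periodic primitive of $p-1/(2\pi)$. The integral equals $-\int g'(P-\mathsf VP)$, and Jackson's theorem applies to $P\in C^{1+s}$.

By the minimizing property of $\widehat G$,
\[
W(\widehat G,G)\le C(T')^{-1-s}+6\sup_{g\in\mathcal T(T')}\Big|\sum_\omega\widehat g(\omega)\overline\varphi_\omega-\int g\,dG\Big| .
\]
The bounds of Proposition \ref{p:key} hold for each type, so they may be averaged over the fluid. We have $\overline\varphi_0=1$, and $\sum_\omega\omega^2|\widehat g(\omega)|^2\le1$ by Parseval's identity. Therefore the centered part of the supremum is at most $(\sum_{0<|\omega|\le T'}|\overline\varphi_\omega-\bbE\overline\varphi_\omega|^2/\omega^2)^{1/2}$. By independence of the paths,
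\begin{equation}\label{e:risk}
\bbE\,W(\widehat G,G)\le C\Big\{\varepsilon+(\kappa\rho)^{1+s}+N^\eta\rho^3\kappa^{-q}+\nu^{-1/2}+\Big(\frac{N^\eta T'}{\nu N\varepsilon^{1/\delta}}\Big)^{1/2}\Big\}.
\end{equation}

The last term is $O(r_\eta)$. Indeed, if $\varepsilon=r_\eta$, its square is at most $2N^\eta\varepsilon^2(r_2/\varepsilon)^D\le2\varepsilon^2$. If $\varepsilon=\rho$, its square is at most $CN^{\eta-1}\rho^{-1-1/\delta}/\nu\le C/\nu$.

Take $\kappa=1$. If $\delta\le1$, then $\rho^3\le r_4$. If $s<2$, then $N^\eta\rho^3\le r_3$ for small $\eta$. In either case \eqref{e:up2} follows.

In general, take $\kappa=N^\vartheta$ and $q\ge\delta/\vartheta$. Then \eqref{e:risk} is at most $CN^{(1+s)\eta}(r_1+r_2+r_3+r_4)$. Running the construction with $\eta/(1+s)$ in place of $\eta$ gives \eqref{e:up1}.
\end{proof}

\section{Lower bounds}\label{a:low}

In this appendix all drifts are zero, $\theta$ ranges over the support of $p_0$, and $f^\theta(x)=|x|^{1-\theta}$. We perturb $f^\theta$ to $f^\theta e^{u\chi}$, where $\chi$ is real and even and
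\begin{equation}\label{e:chi}
|\chi(x)|\le2\log N+\log_+\frac1{N|x|}.
\end{equation}
The main example is $\chi_\xi(x)=\log_+(\xi/|x|)$, which changes the exponent below the frequency $\xi$ only. This perturbation goes back to \cite{GRS}.

To cover Proposition \ref{p:band} as well, suppose that each path is seen through $\sum_tp(t)U(t)$, for $p$ in a subspace $\mathcal V\subseteq\bbR^N$. Choose a basis $(\phi_k)$ of $\mathcal V$ that is orthonormal for the norm $(\frac1{2\pi}\int|\widehat p|^2f^\theta)^{1/2}$, and let
\[
\cK(x)=\frac{f^\theta(x)}{2\pi}\sum_k|\widehat\phi_k(x)|^2,\qquad
(E_u)_{kl}=\frac1{2\pi}\int(e^{u\chi}-1)\widehat\phi_k\overline{\widehat\phi_l}f^\theta .
\]
For real $u$, the observation has law $\mathcal N(0,I+E_u)$. Let $\mathcal L_u$ be its likelihood ratio with respect to $u=0$, and let $\bbE_0$ denote expectation under $u=0$.

\begin{lemma}\label{l:info}
For complex $u$ with $|u|\log N\le c$, the following hold uniformly in $\theta$ and $\mathcal V$.
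\begin{itemize}
\item[$(i)$] $\|E_u\|_{\rm op}\le C|u|\log N\le1/4$ and $\|E_u\|_F^2\le\int|e^{u\chi}-1|^2\cK$.
\item[$(ii)$] $\mathcal L_u$ extends holomorphically in $u$, with $\bbE_0|\mathcal L_u|^2\le\exp\|E_u\|_F^2$. For real $u$, the Kullback--Leibler divergence $\bbE_0\mathcal L_u\log\mathcal L_u$ is at most $\|E_u\|_F^2$.
\item[$(iii)$] If $\chi=\chi_\xi$ with $1/N\le\xi\le1$, then $\|E_u\|_F^2\le C|u|^2N\xi$. If moreover $u$ is real and $|u|\le c\xi^\delta$, then $f^\theta e^{u\chi}$ satisfies \eqref{e:model} with $\alpha=\theta+u$.
\end{itemize}
\end{lemma}

\begin{proof}
Reproduce $\widehat p$ by the de la Vall\'ee Poussin kernel and apply the Cauchy--Schwarz inequality. For real or complex $p$,
\[
\frac{|\widehat p(x)|^2}{\int|\widehat p|^2f^\theta}\le CN^2\int\frac{|v|^{\theta-1}\,dv}{(1+N||x|-|v||)^4}\le CN(|x|+1/N)^{\theta-1}.
\]
Taking the supremum over $p$ shows that $\cK(x)\le CN\{1+1/(N|x|)\}^a$ for a fixed $a\in[0,1)$.

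The Frobenius bound in $(i)$ is Bessel's inequality. Splitting the integral that defines $E_u$ at $|x|=1/N$ gives
\[
\|E_u\|_{\rm op}\le\sup_{|x|\ge1/N}|e^{u\chi}-1|+\int_{|x|<1/N}|e^{u\chi}-1|\,\cK .
\]
Both terms are $O(|u|\log N)$, by \eqref{e:chi} and $|e^{u\chi}-1|\le|u\chi|e^{|u\chi|}$.

For $(ii)$, note that $E=E_u$ is complex symmetric. The formula
\[
\mathcal L_u(v)=\det(I+E)^{-1/2}\exp\{v^T(I-(I+E)^{-1})v/2\}
\]
is holomorphic in $u$. A Gaussian integration, together with the identity
\[
(I+E)\{(I+E)^{-1}+(I+\overline E)^{-1}-I\}(I+\overline E)=I-EE^*,
\]
gives $\bbE_0|\mathcal L_u|^2=\det(I-EE^*)^{-1/2}\le\exp\|E\|_F^2$. The divergence is at most $\log\bbE_0\mathcal L_u^2$ by Jensen's inequality.

For $(iii)$, part $(i)$ gives
\[
\|E_u\|_F^2\le C|u|^2N\int_0^\xi\log^2(\xi/x)\,(\xi/x)^{2|u|+a}dx\le C|u|^2N\xi .
\]
Finally, $f^\theta e^{u\chi}=\xi^u|x|^{1-\theta-u}S(x)$, where $S=1$ on $|x|\le\xi$ and $S=(|x|/\xi)^u$ elsewhere. In the latter region, $|S-1|\le C|u|\log(|x|/\xi)\le C|u|(|x|/\xi)^\delta$.
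\end{proof}

Call two fluids \emph{indistinguishable} if the laws of the data from all $\nu$ paths are within $1/4$ in total variation. By Le Cam's two point argument \cite{Tsy}, the maximal risk of any estimator is then at least a constant times the distance between the two exponent distributions. The next lemma uses priors with matching moments, as in \cite{LNS,CL,VKVK}.

\begin{lemma}\label{l:comb}
Let $\nu\le N^\gamma$ and $0<B\le N^{-c}$. Suppose that, for $\theta\in\mathcal I$, the density $f^\theta e^{u\chi}$ satisfies \eqref{e:model} with $\alpha=\theta+u$ for real $|u|\le B$, and that $\|E_u\|_F^2\le C\log N$ for complex $|u|\le2B$. Then there are indistinguishable fluids with $G_0,G_1\in\mathcal D_s$ and $W(G_0,G_1)\ge c(B/\log N)^{1+s}$.
\end{lemma}

\begin{proof}
Let $n=\lceil C'\log N\rceil$, with $C'$ large. For $i=0,1$, let $\mu_i$ put mass $\frac2n\sin^2t$ at $\frac B2\cos t$, for each $t=(2l+i)\pi/n$, $l=0,\dots,n-1$. Both grids integrate trigonometric polynomials of degree less than $n$ exactly. So $\mu_0$ and $\mu_1$ are probability measures with the same moments up to order $n-3$.

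The atoms of $\mu_1$ with $t\in[\pi/4,3\pi/4]$ have total mass at least $c$ and lie at distance at least $cB/n$ from the support of $\mu_0$. Also, each interval of length $B/n$ has $\mu_i$-mass at most $C/n$. To see this, bound the mass at $t$ by $C\int_{t-\pi/n}^{t+\pi/n}|\sin v|\,dv$ and change variables.

Convolve both measures with the same smooth probability density, rescaled to have width a small multiple of $B/n$. The moments still match, the separation persists, and the supports lie in $[-B,B]$. The $j$th derivatives of the new densities are $O(B^{-1}(n/B)^j)$.

Choose $\theta$ uniformly from a maximal grid of mesh $3B$ in $\mathcal I$, choose $u$ independently from the smoothed $\mu_i$, and give the particle the spectral density $f^\theta e^{u\chi}$. The two laws of $\theta+u$ have densities of $C^s$ norm $O((n/B)^s)$. Testing against the distance to the support of the first law shows that they are at Wasserstein distance at least $cB/n$.

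Give these particles total weight $c(B/n)^s$. Give the remaining weight to particles with spectral density $f^\theta$, $\theta\sim p_0$. For small $c$, the resulting $G_0$ and $G_1$ lie in $\mathcal D_s$ and have the required separation.

By Lemma \ref{l:info} and Cauchy's formula, the $p$th Taylor coefficient of $u\mapsto\mathcal L_u$ has $L^2$ norm at most $N^C(2B)^{-p}$. Hence, for each $\theta$,
\[
\Big\|\int\mathcal L_u\,d(\mu_0-\mu_1)(u)\Big\|_2\le2N^C\sum_{p\ge n-2}2^{-p}\le\frac1{4\nu}
\]
when $C'$ is large. This bounds the total variation distance for one path. The distance for $\nu$ paths is at most $\nu$ times as large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Take $\mathcal V=\bbR^N$. We treat the four terms separately.

\smallskip\noindent\emph{The term $r_1$.}
Let $\beta$ be a smooth bump supported in $\mathcal I$. Use pure power laws, with exponent densities $p_0$ and $p_0+c\nu^{-1/2}\beta'$. For small $c$ these fluids are indistinguishable even if the exponents are revealed. Their distance is of order $\nu^{-1/2}$.

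\smallskip\noindent\emph{The term $r_3$.}
Take $\xi=(\log N/N)^{1/(2\delta+1)}$, $\chi=\chi_\xi$ and $B=c\xi^\delta$. Then $B^2N\xi\le C\log N$ and $B/\log N\asymp\rho$. Apply Lemmas \ref{l:info}$(iii)$ and \ref{l:comb}.

\smallskip\noindent\emph{The term $r_4$.}
Let $\xi=c_0/N$ with $c_0$ small. For a real, even trigonometric polynomial $P$ of degree less than $N$, put $P_*=\sup_{|x|\le\xi}|P(x)|$. The reproducing kernel gives
\[
P_*\le CN\int\frac{|P(v)|\,dv}{(1+N|v|)^2}\le\frac12P_*+C'N^{2-\theta}\int_{|v|>\xi}|P|f^\theta .
\]
For small real $u$ we also have $\int|e^{u\chi_\xi}-1|f^\theta\le C|u|N^{\theta-2}$. Therefore
\[
\Big|\int(e^{u\chi_\xi}-1)Pf^\theta\Big|\le C|u|\int_{|v|>\xi}|P|f^\theta .
\]
By the Hahn--Banach theorem, there is an even function $\tau$, vanishing on $[-\xi,\xi]$ and bounded by $C|u|$, such that $\int(e^{u\chi_\xi}+\tau-1)Pf^\theta=0$ for every such $P$. Thus $f^\theta(e^{u\chi_\xi}+\tau)$ has the same first $N$ autocovariances as $f^\theta$.

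Its exponent is $\theta+u$. Its high frequency function is $1$ on $|x|\le\xi$ and $(1+\tau)(|x|/\xi)^u$ elsewhere, so \eqref{e:model} holds for $u=cN^{-\delta}$. Letting $\theta\sim p_0$, we obtain two fluids that generate identically distributed data and whose exponent distributions differ by a translation of length $cN^{-\delta}$.

\smallskip\noindent\emph{The term $r_2$.}
We may assume $r_2\ge r_4$, so that $\xi:=r_2^{1/\delta}\ge1/N$. Divide $\mathcal I$ into $m=\lceil r_2^{-1/(1+s)}\rceil$ equal cells. Let $\beta_l$ be a fixed smooth bump of height one, rescaled to cell $l$. For $\sigma\in\{0,1\}^m$, put
\[
v_\sigma=c_0r_2\sum_l\sigma_l\beta_l,\qquad p_\sigma=p_0\,(1+v_\sigma').
\]
For small $c_0$ we have $|v_\sigma'|\le1/2$, and $p_\sigma$ is the density of an element of $\mathcal D_s$.

Draw $\alpha\sim p_\sigma$ and set $\theta=\alpha+v_\sigma(\alpha)$. This increasing map preserves each cell. Since $p_0$ is constant on $\mathcal I$, the variable $\theta$ has density $p_0$ for every $\sigma$. Give the particle the spectral density $f^\theta e^{u\chi_\xi}$ with $u=\alpha-\theta$. By Lemma \ref{l:info}$(iii)$, it satisfies \eqref{e:model} with exponent $\alpha$.

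Reveal $\theta$ to the statistician. Changing $\sigma_l$ from $1$ to $0$ affects the conditional law of a path only when $\theta$ is in cell $l$, where it replaces $u$ by $0$. By Lemma \ref{l:info}, the Kullback--Leibler divergence for the whole sample is at most
\[
\nu\cdot\frac Cm\cdot c_0^2r_2^2N\xi\le Cc_0^2\,\nu Nr_2^D=Cc_0^2 .
\]
The loss $W$ dominates the sum over cells of the $L^1$ errors of the distribution function. Changing $\sigma_l$ moves the distribution function on cell $l$ only, by an amount of order $c_0r_2/m$ in $L^1$. For small $c_0$, Assouad's lemma \cite{Tsy} gives $\cR\ge cr_2$.

\smallskip\noindent\emph{The exact order.}
Let $s<\min\{\delta,2\}$ and $r=r_1+r_3$. Then $r_4\le N^{-c}r_3$. Moreover $\nu^{-1}\le r^2$ and $r\ge\rho^{1+s}$, so
\[
(r_2/r)^D\le N^{-1}r^{2-D}\le N^{-1}\rho^{-(1+s+\delta)/\delta}\le N^{-c},
\]
because $1+s+\delta<2\delta+1$. Thus \eqref{e:up2}, with $\eta$ small, gives $\cR\le Cr$.
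\end{proof}

\begin{proof}[Proof of Proposition \ref{p:band}]
Let $\mathcal V$ be spanned by $\psi_k$, $m\le k\le\Lambda m$. Put $m_*=N(N\log N)^{-(1+s)/(2\delta+1+s)}$. Both $(m_*/N)^\delta$ and $(m_*\log N)^{-(1+s)/2}$ equal the claimed rate.

\smallskip\noindent\emph{The case $m\le m_*$.}
Take $\chi(x)=\log(x_m/|x|)$. Then $f^\theta e^{u\chi}$ is a pure power law with exponent $\theta+u$. We claim that $\|E_u\|_F^2\le Cm_*|u|^2$ for $|u|\log N\le c$.

If $m\le m_*/\log^2N$, this follows from $\|E_u\|_F^2\le\Lambda m\|E_u\|_{\rm op}^2$. Otherwise $e_k\to0$ on the band. By \eqref{e:cov}, the covariance matrix of the band under $f^\theta$ then dominates $\frac12\diag(f_k)$, and so $\cK\le Cf^\theta\sum_k|\widehat\psi_k|^2/f_k$. In addition,
\[
|e^{u\chi}-1|^2f^\theta/f_k\le C|u|^2\max\{|x|/x_k,\,x_k/|x|\}^2 .
\]
The claim follows from Lemma \ref{l:info}$(i)$, \eqref{e:ker} and \eqref{e:ratio}. Now apply Lemma \ref{l:comb} with $B=(\log N/m_*)^{1/2}$.

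\smallskip\noindent\emph{The case $m>m_*$.}
Take $\xi=m_*/N$ and $u=c\xi^\delta$. With $\theta\sim p_0$, compare the fluids with spectral densities $f^\theta$ and $f^\theta e^{u\chi_\xi}$. Their exponent distributions are at distance $u$.

We have $|\widehat p|^2\le N\sum_t|p(t)|^2$, and $f^\theta\ge c/N$ on $|x|\ge1/N$. By Parseval's identity, $\int|\widehat p|^2f^\theta\ge cN^{-1}\sum_t|p(t)|^2$. It follows from this and \eqref{e:ker} that, on $|x|\le\xi$,
\[
\cK\le CNf^\theta\sum_k|\widehat\psi_k|^2\le CN^2m_*^{1-4q}f^\theta .
\]
Hence $\nu\|E_u\|_F^2\le CN^{\gamma+2}m_*^{1-4q}$, which tends to zero for large $q$. By Lemma \ref{l:info}$(ii)$ and Pinsker's inequality, the two fluids are indistinguishable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:inter}]
By the last part of the proof of Theorem \ref{t:lower} and Markov's inequality, $W(\widehat G_{\rm I},G_{\rm I})+W(\widehat G_{\rm II},G_{\rm II})\le Cr$ with probability at least $1-\epsilon$. The size and power statements follow from the triangle inequality.

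For the converse, take the indistinguishable pair constructed for the larger of $r_1$ and $r_3$. Let fluid I be its first member, and let fluid II be either member. The two error probabilities of any test then sum to at least $3/4$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} D.~W.~K. Andrews and P.~Guggenberger. A bias-reduced log-periodogram regression estimator for the long-memory parameter. \emph{Econometrica}, 71(2):675--712, 2003.

\bibitem{BBTWC} M.~Balcerek, K.~Burnecki, S.~Thapa, A.~Wy{\l}oma\'nska, and A.~Chechkin. Fractional Brownian motion with random Hurst exponent: accelerating diffusion and persistence transitions. \texttt{arXiv:2206.03818}, 2022.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2):1012--1041, 2011.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689, 2015.

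\bibitem{DM} J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{Journal of Multivariate Analysis}, 122:278--291, 2013.

\bibitem{DZ} G.~Didier and K.~Zhang. The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments. \emph{Journal of Time Series Analysis}, 38(3):395--416, 2017.

\bibitem{DuM} C.~Durot and D.~Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. \texttt{arXiv:2404.09306}, 2024.

\bibitem{GPH} J.~Geweke and S.~Porter-Hudak. The estimation and application of long memory time series models. \emph{Journal of Time Series Analysis}, 4(4):221--238, 1983.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.

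\bibitem{GRS} L.~Giraitis, P.~M. Robinson, and A.~Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{Journal of Time Series Analysis}, 18(1):49--60, 1997.

\bibitem{JW} K.~Jochmans and M.~Weidner. Inference on a distribution from noisy draws. \texttt{arXiv:1803.04991}, 2018.

\bibitem{LPW} Y.~Lanoisel\'ee, G.~Pagnini, and A.~Wy{\l}oma\'nska. Super-resolved anomalous diffusion: deciphering the joint distribution of anomalous exponent and diffusion coefficient. \texttt{arXiv:2410.18133}, 2024.

\bibitem{LK} J.~Lee and E.~H. Kennedy. Minimax rates for learning smooth populations of parameters. \texttt{arXiv:2610.04135}, 2026.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. IMS, 2008.

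\bibitem{TKV} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Vel} C.~Velasco. Non-stationary log-periodogram regression. \emph{Journal of Econometrics}, 91(2):325--371, 1999.

\bibitem{VKVK} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~M. Kakade. Maximum likelihood estimation for learning populations of parameters. \texttt{arXiv:1902.04553}, 2019.

\bibitem{ZCSHD} K.~Zhang, K.~P.~R. Crizer, M.~H. Schoenfisch, D.~B. Hill, and G.~Didier. Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments. \texttt{arXiv:1805.06295}, 2018.

\bibitem{Zyg} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, third edition, 2002.

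\end{thebibliography}
\end{document}
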